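# SEPARATION OF WEAKLY CONVEX SETS FROM SUMMANDS OF A BALL IN REFLEXIVE KADEC–KLEE SPACES

Claude

*Autonomous unpublished manuscript*

UDC 517.982.252

ABSTRACT. In a reflexive Banach space with the Kadec–Klee property, a closed weakly convex set and a closed convex summand of a ball of smaller radius are shown to be separable by a sphere whenever the distance between them is positive. If the summand has interior points and the sets only touch, the same holds under a smoothness condition imposed only along subspaces of bounded codimension. In particular, both assertions hold for every finite-dimensional norm. They are also proved for parabolic quasiballs (with a quasibounded set in the touching case), and they contain the theorem of Ivanov and Lopushanski, which requires uniform convexity and, for touching sets, uniform smoothness. For balls, the radii may be equal in the first assertion if the Kadec–Klee property is uniform, and in the second if the sets have a common point. Reflexivity and the summand condition are shown to be necessary.

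## 1. Introduction

Once one of two disjoint sets is nonconvex, there may be no room for a hyperplane between them. A natural substitute is a ball of prescribed radius that contains one set and has no interior points in the other. Known theorems of this kind rely on the uniform convexity of the space. We show that the ball need not even be strictly convex.

Throughout, $E$ is a real Banach space and the sets to be separated are nonempty. We write $\operatorname{int}A$, $\overline A$, and $\partial A$ for the interior, closure, and boundary of $A\subset E$, and $\langle p,x\rangle$ for the value of $p\in E^*$ at $x\in E$. We put
$$\mathfrak B_r(c)=\{x\in E:\|x-c\|\le r\},\qquad \mathfrak B_r=\mathfrak B_r(0),$$
$$\varrho(x,A)=\inf_{a\in A}\|x-a\|,\qquad \varrho(C,A)=\inf_{x\in C}\varrho(x,A).$$
If $C+C_1=M$ for some $C_1\subset E$, where the sum is that of Minkowski, then $C$ is a *summand* of $M$.

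A set $A\subset E$ is *weakly convex with radius* $R>0$ if, for all $a\in A$ and all unit vectors $z$,
$$\bigl(\exists t>0:\ \varrho(a+tz,A)=t\bigr)\ \Longrightarrow\ \varrho(a+Rz,A)=R. \tag{1.1}$$

Conditions of this type originate in the work of H. Federer [8] on sets of positive reach and of J.-P. Vial [22]. Their Hilbert space theory was developed by F. Clarke, R. Stern, and P. Wolenski [6] and by R. Poliquin, R. T. Rockafellar, and L. Thibault [19]. The uniformly $R$-prox-regular subsets of Banach spaces, studied by F. Bernard, L. Thibault, and N. Zlateva [3], all satisfy (1.1).

G. E. Ivanov [10, Theorem 1.18.2] proved a theorem on separation by a sphere in Hilbert space; for later work in that setting, see [1]. M. V. Balashov and G. E. Ivanov [2] obtained a Banach space version for weak convexity in Vial's sense, which in general differs from (1.1).

The closest result to ours is due to G. E. Ivanov and M. S. Lopushanski [12, Theorems 2.1 and 3.1] (see also [13]). They separate a set satisfying (1.1) from a summand of $\mathfrak B_r$, $r<R$, and they also allow nonsymmetric and unbounded balls. The ball is assumed to be uniformly convex on bounded sets and, if the two sets touch, uniformly smooth on bounded sets. We know of no later weakening of these assumptions. Related regularity properties of normal cones are studied in [17].

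We replace uniform convexity by reflexivity and the Kadec–Klee property, weaken uniform smoothness to a condition that is void in finite dimensions, and treat equal radii. The results are stated for balls in Sec. 2 and for quasiballs in Sec. 3. The proofs occupy Secs. 4–6.

## 2. Theorems on Separation by a Sphere

The space $E$ has the *Kadec–Klee property* if every sequence in $\mathfrak B_1$ that converges weakly to a unit vector converges in norm.

A sequence is *$\varepsilon$-separated* if the distance between any two of its terms is at least $\varepsilon$. The space has the *uniform Kadec–Klee property* [9] if for every $\varepsilon>0$ there is $\lambda\in(0,1)$ such that the limit of each weakly convergent $\varepsilon$-separated sequence in $\mathfrak B_1$ belongs to $\mathfrak B_\lambda$. This implies the Kadec–Klee property, and it holds in all uniformly convex spaces and all finite-dimensional spaces.

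We call $E$ *smooth in bounded codimension* if for every $\varepsilon>0$ there are $\tau>0$ and $k\in\mathbb N$ such that each unit vector $z$ admits a closed subspace $Y\subset E$ of codimension at most $k$ with
$$\|z+y\|\le1+\varepsilon\|y\|\qquad\forall y\in Y\cap\mathfrak B_\tau .$$
Without the common bound $k$ on the finite codimensions, this is asymptotic uniform smoothness (see [15]).

**Remark 2.1.** A finite-dimensional space is smooth in bounded codimension: take $Y=\{0\}$. So is a uniformly smooth space: take for $Y$ the kernel of the derivative of the norm at $z$. Intersecting such kernels gives the same conclusion for the maximum of finitely many equivalent uniformly smooth norms.

**Theorem 2.1** (on separation). *Let $E$ be a reflexive space with the Kadec–Klee property and let $0<r<R$. Let $A\subset E$ be closed and weakly convex with radius $R$, and let $C\subset E$ be a closed convex summand of $\mathfrak B_r$. Suppose that either*

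(1) *$\varrho(C,A)>0$, or*

(2) *$\operatorname{int}C\ne\varnothing$, $A\cap\operatorname{int}C=\varnothing$, and $E$ is smooth in bounded codimension.*

*Then there are $c,w\in E$ such that*
$$C\subset\mathfrak B_r(c)\subset\mathfrak B_R(w),\qquad A\cap\operatorname{int}\mathfrak B_R(w)=\varnothing. \tag{2.1}$$

**Theorem 2.2** (on equal radii). *Theorem 2.1 remains true for $r=R$ if condition (1) is supplemented by the uniform Kadec–Klee property of $E$, and condition (2) by the assumption $A\cap C\neq\varnothing$.*

In finite dimensions $C$ is compact, and no assumption on the norm remains.

**Corollary 2.1.** *Let $E$ be any finite-dimensional normed space and let $0<r\le R$. Let $A$ be closed and weakly convex with radius $R$, and let $C$ be a closed convex summand of $\mathfrak B_r$. If $A\cap C=\varnothing$, or if $\operatorname{int}C$ is nonempty and disjoint from $A$, then (2.1) holds for some $c,w\in E$.*

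**Remark 2.2.** Case (1) of both theorems applies to the $\ell_2$-sum of the spaces $\ell_1^n$, $n\in\mathbb N$, which has no equivalent uniformly convex norm. Both cases apply to a Hilbert space with the norm $\max\{\|x\|,\|Tx\|\}$, where $T$ is an isomorphism. This norm is in general nonsmooth.

**Remark 2.3.** The proof in [12] uses the convexity of the contingent cones of $A$, which fails in our setting. In the plane with the maximum norm, the graph of $x\mapsto\max\{x,2x\}$ is weakly convex with every radius, since only $z=\pm(1,-1)$ satisfy the premise of (1.1). Its contingent cone at the origin is nonconvex.

The next two theorems show that neither the summand condition nor reflexivity can be relaxed.

**Theorem 2.3.** *Let $E$ be a reflexive space with the uniform Kadec–Klee property and let $R>0$. For a bounded closed convex set $C\subset E$, the following are equivalent:*

(1) *$C$ is a summand of $\mathfrak B_R$;*

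(2) *for every closed set $A$ that is weakly convex with radius $R$ and satisfies $\varrho(C,A)>0$, there is $w\in E$ with $C\subset\mathfrak B_R(w)$ and $A\cap\operatorname{int}\mathfrak B_R(w)=\varnothing$.*

**Theorem 2.4.** *A Banach space is reflexive if and only if it has an equivalent norm for which the conclusion of Theorem 2.1 holds for all $r,R,A,C$ as in that theorem with $\varrho(C,A)>0$.*

## 3. Theorems on Separation by the Boundary of a Quasiball

We use the terminology of [12]. A *quasiball* is a closed convex set $M\ne E$ with $0\in\operatorname{int}M$. Its *Minkowski function*
$$\mu(x)=\inf\{t>0:x\in tM\}$$
is sublinear and Lipschitz, and $M=\{\mu\le1\}$, $\partial M=\{\mu=1\}$. We put
$$\varrho_M(x,A)=\inf_{a\in A}\mu(x-a),\qquad \varrho_M(C,A)=\inf_{x\in C}\varrho_M(x,A).$$
The function $\varrho_M(\cdot,A)$ is Lipschitz. For $t>0$, the inequality $\varrho_M(x,A)\ge t$ means that $A\cap(x-t\operatorname{int}M)=\varnothing$.

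The set of *unit proximal normals* to $A$ at $a\in A$ is
$$N^1_M(a,A)=\{z\in\partial M:\ \exists t>0:\ \varrho_M(a+tz,A)=t\}.$$
The class $\mathcal{WC}(M)$ consists of the closed sets $A$ that are *weakly convex with respect to $M$*, that is,
$$\varrho_M(a+z,A)\ge1\qquad\forall a\in A,\quad\forall z\in N_M^1(a,A). \tag{3.1}$$
The class $\mathcal{SC}(M)$ consists of the closed convex summands of $M$.

A quasiball $M$ is *parabolic* if $(b+\frac12M)\setminus M$ is bounded for each $b\in E$. A set $A$ is *$M$-quasibounded* if $\varrho_M(x,A)>0$ for all $x\notin A$ and the union of the sets $N_M^1(a,A)$, $a\in A\cap\mathfrak B_L$, is bounded for each $L>0$.

**Remark 3.1.** A bounded quasiball is parabolic, and every closed set is quasibounded with respect to it.

The *Kadec–Klee property* of $M$ means that every sequence in $M$ converging weakly to a point of $\partial M$ converges in norm. The *uniform Kadec–Klee property* of a bounded quasiball is defined as in Sec. 2, with $M$ and $\lambda M$ in place of $\mathfrak B_1$ and $\mathfrak B_\lambda$.

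We call $M$ *smooth in bounded codimension* if for all $L,\varepsilon>0$ there are $\tau>0$ and $k\in\mathbb N$ such that each $z\in\partial M\cap\mathfrak B_L$ admits a closed subspace $Y$ of codimension at most $k$ with
$$\mu(z+y)\le1+\varepsilon\|y\|\qquad\forall y\in Y\cap\mathfrak B_\tau. \tag{3.2}$$

**Theorem 3.1** (on separation). *Let $E$ be reflexive and let $M\subset E$ be a parabolic quasiball with the Kadec–Klee property. Let $r\in(0,1)$, $A\in\mathcal{WC}(M)$, and $C\in\mathcal{SC}(-rM)$. Suppose that either*

(1) *$\varrho_M(C,A)>0$, or*

(2) *$\operatorname{int}C\ne\varnothing$, $A\cap\operatorname{int}C=\varnothing$, $M$ is smooth in bounded codimension, and $A$ is $M$-quasibounded.*

*Then there are $c,w\in E$ such that*
$$C\subset c-rM\subset w-M,\qquad A\cap(w-\operatorname{int}M)=\varnothing. \tag{3.3}$$

**Remark 3.2.** Theorem 3.1 contains [12, Theorem 3.1]. There $M$ is parabolic and boundedly uniformly convex: for all $L,\varepsilon>0$ there is $\delta>0$ such that $\mathfrak B_\delta(\frac{x+y}2)\subset M$ whenever $x,y\in M\cap\mathfrak B_L$ and $\|x-y\|\ge\varepsilon$. Then $E$ is reflexive [12, Lemma 6.5]. If $z_n\in M$ converge weakly to $z$ and $\|z_n-z\|\ge\varepsilon$, then $\mathfrak B_\delta(\frac{z_n+z}2)\subset M$, and in the limit $z\in\operatorname{int}M$. Hence $M$ has the Kadec–Klee property.

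In case (2), it is further assumed in [12] that $\mu(z+y)+\mu(z-y)-2=o(\|y\|)$ uniformly for $z$ in bounded subsets of $\partial M$. If $Y$ is the kernel of a functional supporting $M$ at $z$, then $\mu(z-y)\ge1$ for $y\in Y$. Hence (3.2) holds with $k=1$.

**Theorem 3.2** (on equal radii). *Let $E$, $M$, and $A$ be as in Theorem 3.1 and let $C\in\mathcal{SC}(-M)$. Suppose that either*

(1) *$\varrho_M(C,A)>0$, and $M$ is bounded and has the uniform Kadec–Klee property, or*

(2) *condition (2) of Theorem 3.1 holds and $A\cap C\ne\varnothing$.*

*Then there is $w\in E$ such that $C\subset w-M$ and $A\cap(w-\operatorname{int}M)=\varnothing$.*

By Remark 3.1, Theorems 2.1 and 2.2 are the case $M=\mathfrak B_R$ of Theorems 3.1 and 3.2.

**Remark 3.3.** Quasiboundedness cannot be omitted from Theorem 3.1(2), even in the plane [12, Remark 3.10]. We do not know whether the smoothness assumption can be dropped altogether in infinite dimensions. Nor do we know whether the extra assumptions made in Theorem 3.2 are needed.

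## 4. Auxiliary Results

In Secs. 4 and 5, $E$ is reflexive, $M$ is a parabolic quasiball with the Kadec–Klee property, and $A$ is closed. For $p\in E^*$, the notation $p\le\mu$ means that $\langle p,x\rangle\le\mu(x)$ for all $x\in E$.

**Lemma 4.1.**

(1) *If $0<\lambda_1<\lambda_2$ and $x_1,x_2\in E$, then the set $\{a\in E:\mu(x_1-a)\le\lambda_1,\ \mu(x_2-a)\ge\lambda_2\}$ is bounded.*

(2) *If $p\in E^*\setminus\{0\}$ is bounded above on $M$, then the sets $\{z\in M:\langle p,z\rangle\ge-\beta\}$, $\beta\geq1$, are bounded, and $p$ attains its maximum on $M$.*

(3) *If $u_n,v_n\in M$ and $\{u_n+v_n\}$ is bounded, then $\{u_n\}$ and $\{v_n\}$ are bounded.*

*Proof.* Assertion (1) and the boundedness in (2) for $\beta=1$ are due to Ivanov [11]; see [12, Lemmas 5.5(1) and 6.4(1)]. The case $\beta>1$ follows since $M/\beta\subset M$. The maximum is attained by weak compactness.

For (3), take a nonzero functional bounded above on $M$; it exists because $M\ne E$. It is bounded below on both sequences, so (2) applies. □

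The *Fréchet subdifferential* $\partial_Ff(x)$ consists of all $p\in E^*$ such that
$$\liminf_{v\to0}\frac{f(x+v)-f(x)-\langle p,v\rangle}{\|v\|}\ge0.$$
For convex $f$ it is the usual subdifferential $\partial f(x)$.

We use Fabian's sum rule ([7]; see [18, Theorem 2.33]), which holds in particular in reflexive spaces. It states that if the sum of Lipschitz functions $f_1,f_2$ has a minimum at $x_0$, then for each $\delta>0$ there are $x_i\in\mathfrak B_\delta(x_0)$ and $p_i\in\partial_Ff_i(x_i)$ with $\|p_1+p_2\|\le\delta$.

**Lemma 4.2.** *Let $f,\psi\colon E\to\mathbb R$ be Lipschitz, $\psi$ convex, and $f+\psi$ bounded below. For every $\delta>0$ there are $x,x'\in E$, $p\in\partial_Ff(x)$, and $q\in\partial\psi(x')$ such that*
$$\|x-x'\|<\delta,\qquad\|p+q\|<\delta,\qquad f(x)+\psi(x)<\inf(f+\psi)+\delta.$$
*Moreover, every Lipschitz function $f$ has $\partial_Ff(x)\ne\varnothing$ on a dense set.*

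*Proof.* Ekeland's principle gives a point $x_0$ that minimizes $f+\psi+\frac\delta2\|\cdot-x_0\|$ and satisfies $(f+\psi)(x_0)<\inf(f+\psi)+\delta/2$. Apply the sum rule, with a sufficiently small tolerance, to $f$ and the convex function $\psi+\frac\delta2\|\cdot-x_0\|$.

For the last assertion, take $\psi=L\|\cdot-x_1\|$, where $x_1$ is arbitrary and $L$ exceeds the Lipschitz constant of $f$. Then $x\to x_1$ as $\delta\to0$. □

**Lemma 4.3.** *Let $X_0\subset X_1$ be nonempty convex sets on which $\mu$ is bounded, and let $X_t=(1-t)X_0+tX_1$. Then $h(t)=\varrho_M(0,A+X_t)$ is continuous on $[0,1]$.*

*Proof.* Let $s<t$. Since $X_s\subset X_t$, we have $h(t)\le h(s)$. Fix $u_0\in X_0$ and put $L=\sup_{v\in X_1}\mu(v-u_0)$. If $x=(1-t)u+tv$ with $u\in X_0$ and $v\in X_1$, then $x-(t-s)(v-u_0)\in X_s$. Hence $h(s)\le h(t)+L(t-s)$. □

Now let $r>0$ and $G\in\mathcal{SC}(rM)$; in the applications $G=-C$. Put
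$$G'=\{x\in E:x+G\subset rM\},\qquad d(x)=\varrho_M(x,A+G). \tag{4.1}$$
The set $G'$ is closed and convex, and $G+G'=rM$. We fix a point $g_0'\in G'$.

Call a pair $(g,z)$ *matched* if $g\in G$ and $rz-g\in G'$. In this case $z\in M$ and
$$G-g\subset r(M-z). \tag{4.2}$$
Weak limits of matched pairs are matched. A *contact* is a triple $(a,g,z)$ in which $a\in A$, $z\in N^1_M(a,A)$, and $(g,z)$ is matched.

In [12], inclusion (4.2) is available for every unit normal $z$ to $G$ at $g$. This is false without strict convexity, for example for $G=M=[-1,1]^2$, $g=(1,1)$, $z=(1,0)$. The next lemma shows that a suitable pair can nevertheless be chosen.

**Lemma 4.4.** *For every $t>0$, each point of $G+tM$ has the form $g+tz$ with $(g,z)$ matched.*

*Proof.* Let $g_1\in G$ and $z_1\in M$. Write $rz_1=g_2+g'$ with $g_2\in G$ and $g'\in G'$, and put
$$g=\frac{rg_1+tg_2}{r+t},\qquad z=\frac{g+g'}r .$$
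The pair $(g,z)$ is matched, and
$$g+tz=\frac{r+t}r\,g+\frac tr\,g'=g_1+\frac tr(g_2+g')=g_1+tz_1.\qquad\square$$

**Lemma 4.5.** *Let $g_n\in G$ converge weakly to $g$, and let $(g,z)$ be matched for some $z\in\partial M$. Then $g_n\to g$ in norm.*

*Proof.* By (4.2), the points $z+(g_n-g)/r$ lie in $M$. They converge weakly to $z$, so the Kadec–Klee property applies. □

The next proof adapts the subdifferential proof, due to J. Borwein and S. Fitzpatrick [4], of Lau's theorem on nearest points [16].

**Lemma 4.6.** *Suppose that $\varrho_M(w,A)\ge\lambda$ for some $w\in E$. Let $0<d(x)<\lambda-r$ and $p\in\partial_Fd(x)$. Then $p\le\mu$, and there is a contact $(a,g,z)$ such that*
$$x=a+g+d(x)z,\qquad\langle p,z\rangle=1.$$

*Proof.* The inequality $d(x+v)\le d(x)+\mu(v)$ gives $p\le\mu$.

Put $t=d(x)$ and take $t_n$ strictly decreasing to $t$, with $t_1<\lambda-r$. By Lemma 4.4,
$$x=a_n+g_n+t_nz_n,$$
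where $a_n\in A$ and $(g_n,z_n)$ is matched. Since $\mu(x+g_0'-a_n)\le r+t_1<\lambda$ and $\mu(w-a_n)\ge\lambda$, the sequence $\{a_n\}$ is bounded by Lemma 4.1(1). The vectors $g_n+g_0'$ and $t_nz_n$ lie in $\lambda M$ and have bounded sums. By Lemma 4.1(3), $\{g_n\}$ and $\{z_n\}$ are bounded. Passing to a subsequence, we assume that $(g_n,z_n)$ converges weakly to a matched pair $(g,z)$.

Let $\varepsilon>0$. As $\{z_n\}$ is bounded and $p\in\partial_Fd(x)$, there is $s\in(0,t)$ such that for all $n$
$$t-s\langle p,z_n\rangle-\varepsilon s\le d(x-sz_n)\le t_n-s.$$
In the limit, $\langle p,z\rangle\ge1-\varepsilon$. Thus $1\le\langle p,z\rangle\le\mu(z)\le1$, and $z\in\partial M$.

The Kadec–Klee property and Lemma 4.5 give $z_n\to z$ and $g_n\to g$. Hence $a=x-g-tz=\lim a_n$ belongs to $A$. Finally,
$$t\ge\varrho_M(a+tz,A)=\varrho_M(x-g,A)\ge d(x)=t,$$
so $z\in N^1_M(a,A)$. □

For boundedly uniformly convex $M$, the following fact is [12, Lemma 5.3].

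**Lemma 4.7.** *If $A\in\mathcal{WC}(M)$ and $\varrho_M(w,A)>0$ for some $w\in E$, then $\varrho_M(w_0,A)\ge1$ for some $w_0\in E$.*

*Proof.* Take $\lambda=\varrho_M(w,A)$, $r=\lambda/2$, and $G=\{0\}$, so that $d=\varrho_M(\cdot,A)$. The open set $\{0<d<\lambda/2\}$ is nonempty, because $d$ is continuous, vanishes on $A$, and equals $\lambda$ at $w$. Lemmas 4.2 and 4.6 yield a contact $(a,0,z)$. By (3.1), we may take $w_0=a+z$. □

## 5. Proof of Theorem 3.1

Put $G=-C$ and $\theta=1-r$, and use the notation (4.1). Note that $d(0)=\varrho_M(C,A)$.

The main difficulty is the case of touching sets, where the normals at nearby contacts need not converge. We use a first sequence of contacts to bound $d$ from below by a concave function. This bound then lets us select a second sequence that does converge.

In Lemmas 5.1–5.5 we assume that condition (2) of Theorem 3.1 holds, that $d(0)=0$, and that
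$$\mathfrak B_\eta\subset G\quad\text{for some }\eta>0. \tag{5.1}$$
Then $0\notin A$, and quasiboundedness gives $\varrho_M(0,A)>0$. By Lemma 4.7, there is $w_0$ with $\varrho_M(w_0,A)\ge1$. Thus Lemma 4.6 is available with $\lambda=1$.

**Lemma 5.1.** *Let $(a_n,g_n,z_n)$ be contacts, $0<t_0\le t_n\le1$, and $0<s_n\to0$. If $x_n=a_n+t_ng_n+s_nz_n\to0$, then the sequence of contacts is bounded and $a_n+t_ng_n\to0$.*

*Proof.* Since $t_ng_n\in G$, for large $n$ we have
$$\mu(g_0'-a_n)\le\mu(-x_n)+r+s_n\le\frac{1+r}2,\qquad\mu(w_0-a_n)\ge1.$$
By Lemma 4.1(1), $\{a_n\}$ is bounded. By quasiboundedness, so is $\{z_n\}$. Hence $a_n+t_ng_n=x_n-s_nz_n\to0$, and $\{g_n\}$ is bounded too. □

**Lemma 5.2.** *There is a bounded sequence of contacts $(a_n,g_n,z_n)$ with $a_n+g_n\to0$.*

*Proof.* The function $h(t)=\varrho_M(0,A+tG)$ is continuous by Lemma 4.3, and $h(0)>0=h(1)$. Let $t_*$ be its least zero. Choose $t_n\in[t_*/2,t_*)$ with $t_n\to t_*$ and $h(t_n)<\theta/2$.

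By Lemma 4.2, there are points $x_n\to0$ at which the functions $d_n=\varrho_M(\cdot,A+t_nG)$ have Fréchet subgradients and $0<d_n(x_n)<2h(t_n)$. The set $t_nG$ is a summand of $t_nrM$. Its matched pairs are the pairs $(t_ng,z)$ with $(g,z)$ matched for $G$. Lemma 4.6, applied to $t_nG$, therefore gives contacts $(a_n,g_n,z_n)$ for $G$ such that
$$x_n=a_n+t_ng_n+d_n(x_n)z_n .$$
By Lemma 5.1, these contacts are bounded and $a_n+t_ng_n\to0$.

By (5.1), $t_ng_n+(1-t_*)\mathfrak B_\eta\subset G$. If $t_*<1$, it follows that $-a_n\in\operatorname{int}G$ for large $n$, contrary to $A\cap\operatorname{int}C=\varnothing$. So $t_*=1$, and $a_n+g_n\to0$. □

Fix such a sequence. Passing to a subsequence, assume that $g_n$ converges weakly to $g\in G$. Put
$$b_n=a_n+g_n,\qquad g_n'=rz_n-g_n\in G'.$$
Since $a_n+z_n=b_n+\theta z_n+g_n'$, condition (3.1) gives
$$\mu(b_n+\theta z_n+g_n'-a)\ge1\qquad\forall a\in A. \tag{5.2}$$

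Let $L>0$ bound the norms of all $z_n$, $g_n'$, $g_n-g$, and $g+g_n'$. By (3.2), for every $\varepsilon>0$ there are $\tau>0$, $k\in\mathbb N$, and closed subspaces $Y_n$ of codimension at most $k$ such that
$$\mu(\theta z_n+y)\le\theta+\varepsilon\|y\|\qquad\forall y\in Y_n\cap\mathfrak B_{\theta\tau},\quad\forall n\in\mathbb N. \tag{5.3}$$

**Lemma 5.3.** *The sequence $\{g_n\}$ converges to $g$ in norm.*

*Proof.* We first show that
$$\mu(g+g_n')\to r. \tag{5.4}$$
Fix $\varepsilon>0$, take $\tau$ and $Y_n$ from (5.3), and choose $s\in(0,1)$ with $sL<\theta\tau$. Inequality (5.2) with $a=a_m=b_m-g_m$ yields
$$1\le\mu(b_n-b_m)+\mu\bigl(\theta z_n+s(g_m-g)\bigr)+(1-s)\mu(g_m+g_n')+s\mu(g+g_n').$$
Here $\mu(g_m+g_n')\le r$. For fixed $n$, the distance from $g_m-g$ to $Y_n$ tends to zero as $m\to\infty$, because $E/Y_n$ is finite-dimensional. Letting $m\to\infty$ and using (5.3), we get
$$1\le\mu(b_n)+\theta+\varepsilon sL+(1-s)r+s\mu(g+g_n').$$
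Thus
$$r-\varepsilon L-\mu(b_n)/s\le\mu(g+g_n')\le r.$$
Since $b_n\to0$ and $\varepsilon$ is arbitrary, (5.4) follows.

By the Hahn–Banach theorem, there are $p_n\le\mu$ with $\langle p_n,g+g_n'\rangle=\mu(g+g_n')$. The sequence $\{p_n\}$ is bounded, and $\liminf\|p_n\|\ge r/L$. For all $u\in G$,
$$\langle p_n,u-g\rangle=\langle p_n,u+g_n'\rangle-\mu(g+g_n')\le r-\mu(g+g_n').$$
The right-hand side tends to zero and does not depend on $u$. Taking the supremum over $u\in\mathfrak B_\eta$, we obtain $\liminf\langle p_n,g\rangle\ge\eta r/L$. Hence a weak cluster point $p$ of $\{p_n\}$ is nonzero, satisfies $p\le\mu$, and attains its maximum on $G$ at $g$.

By Lemma 4.1(2), $p$ attains its maximum on $rM$ at some point $u+u'$ with $u\in G$, $u'\in G'$. It then does so at $g+u'$ as well. Therefore $z=(g+u')/r\in\partial M$ and $(g,z)$ is matched. It remains to apply Lemma 4.5. □

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$ and put
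$$\varphi(y)=\lim_{\mathcal U}\mu(\theta z_n-y)-\theta,\qquad y\in E.$$
The function $\varphi$ is convex and Lipschitz, and $\varphi(0)=0$.

**Lemma 5.4.**

(1) *$d(y)\ge-\varphi(y)$ for all $y\in E$.*

(2) *$\varphi(v)<0$ for $v=\theta g/r$.*

(3) *If $y_j\to0$ and $q_j\in\partial\varphi(y_j)$, then $\{q_j\}$ has a norm convergent subsequence.*

*Proof.* (1) For $a\in A$ and $u\in G$, inequality (5.2) gives
$$1\le\mu(b_n)+\mu(\theta z_n-y)+\mu(y-a-u)+\mu(u+g_n').$$
The last term is at most $r$. Passing to the limit, we get $\mu(y-a-u)\ge-\varphi(y)$.

(2) By (5.1), $(\eta/L)g_n'\in G$, so $(1+\eta/L)g_n'\in rM$. Also $\theta z_n-v=(\theta/r)(g_n'+g_n-g)$. By Lemma 5.3,
$$\varphi(v)=\frac\theta r\lim_{\mathcal U}\mu(g_n')-\theta\le\frac{\theta L}{L+\eta}-\theta<0.$$

(3) Fix $\varepsilon>0$, take $\tau$, $k$, and $Y_n$ from (5.3), and consider the closed subspace
$$Y=\Bigl\{y\in E:\lim_{\mathcal U}\varrho(y,Y_n)=0\Bigr\}.$$
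Its codimension is at most $k$. Indeed, let $e_0,\dots,e_k\in E$. For every $n$ there is a unit vector $\alpha^n\in\mathbb R^{k+1}$ with $\sum_i\alpha_i^ne_i\in Y_n$. Then $\alpha=\lim_{\mathcal U}\alpha^n$ is a unit vector and $\sum_i\alpha_ie_i\in Y$.

Put $\sigma=\theta\tau/2$. By (5.3) and the Lipschitz continuity of $\mu$, we have $\varphi(y)\le\varepsilon\sigma$ for $y\in Y\cap\mathfrak B_\sigma$. For these $y$,
$$\langle q_j,y\rangle\le\varepsilon\sigma-\varphi(y_j)+\langle q_j,y_j\rangle .$$
The sequence $\{q_j\}$ is bounded, so the last two terms tend to zero. Thus, for large $j$, the restriction of $q_j$ to $Y$ has norm at most $2\varepsilon$. By the Hahn–Banach theorem, $q_j$ then lies within $2\varepsilon$ of the finite-dimensional space $Y^\perp$. Since $\varepsilon$ is arbitrary, $\{q_j\}$ is totally bounded. □

The penalization in the next proof is in the spirit of the mean value inequalities of F. Clarke and Yu. Ledyaev [5].

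**Lemma 5.5.** *There are points $y_j\to0$ with $d(y_j)>0$ and functionals $p_j\in\partial_Fd(y_j)$ that converge in norm.*

*Proof.* Take $v$ from Lemma 5.4(2) and choose $\Lambda>0$ with $\mu(v)+\Lambda\varphi(v)+\|v\|<0$. For $\varepsilon\in(0,1]$, consider the convex Lipschitz function
$$\psi(y)=\max\{\Lambda\varphi(y),-\varepsilon^2\}+\varepsilon\|y\|.$$
Since $d(0)=\varphi(0)=0$, for small $t>0$ we have
$$d(tv)+\psi(tv)\le t\bigl(\mu(v)+\Lambda\varphi(v)+\varepsilon\|v\|\bigr)<0.$$
Thus $-\varepsilon^2\le\inf(d+\psi)<0$.

Every element of $\partial\psi(y')$ lies within $\varepsilon$ of a functional $\lambda q$ with $\lambda\in[0,\Lambda]$ and $q\in\partial\varphi(y')$. Hence Lemma 4.2 gives points $y,y'$, functionals $p\in\partial_Fd(y)$, $q\in\partial\varphi(y')$, and a number $\lambda\in[0,\Lambda]$ such that
$$d(y)+\psi(y)<0,\qquad\|y-y'\|<\varepsilon,\qquad\|p+\lambda q\|\le2\varepsilon .$$
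The first inequality forces $\|y\|<\varepsilon$ and $\varphi(y)<0$. By Lemma 5.4(1), $d(y)>0$.

Now take $\varepsilon=1/j$ and index these objects by $j$. Both $y_j$ and $y_j'$ tend to zero. By Lemma 5.4(3), a subsequence of $\{\lambda_jq_j\}$ converges in norm, and so does the corresponding subsequence of $\{p_j\}$. □

**Proof of Theorem 3.1.** For (3.3), it suffices to find $c$ and $w$ with
$$c\in G',\qquad\mu(w-c)\le\theta,\qquad\varrho_M(w,A)\ge1. \tag{5.5}$$

(1) Let $d(0)>0$. By Lemma 4.7, we may use Lemma 4.6 with $\lambda=1$.

(a) Suppose that $d(0)<\theta$. By Lemma 4.2, there is a point $x$ near $0$ with $\partial_Fd(x)\ne\varnothing$ and $\mu(x)<d(x)<\theta$. Lemma 4.6 gives a contact $(a,u,z)$ with $x=a+u+d(x)z$. Put $c=rz-u$ and $w=a+z$. Then $c\in G'$, and $\varrho_M(w,A)\ge1$ by (3.1). Moreover,
$$\mu(w-c)=\mu\bigl(x+(\theta-d(x))z\bigr)\le\mu(x)+\theta-d(x)<\theta .$$
This proves (5.5).

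(b) Suppose that $d(0)\ge\theta$. As in [12], we enlarge the summand. The sets
$$G_t=(1-t)G+t(rM-g_0'),\qquad t\in[0,1],$$
contain $G$ and satisfy $G_t+(1-t)G'+tg_0'=rM$. Hence $\overline{G_t}\in\mathcal{SC}(rM)$. The function $h(t)=\varrho_M(0,A+G_t)$ is continuous by Lemma 4.3, and $h(0)\ge\theta$.

If $h(1)<\theta$, choose $t$ with $0<h(t)<\theta$ and apply (a) to the set $-\overline{G_t}\supset C$.

If $h(1)\ge\theta$, then $\varrho_M(g_0',A)\ge1$. Indeed, if $u=g_0'-a$ with $a\in A$ and $\mu(u)<1$, then $ru\in rM$, so $h(1)\le\mu(u-ru)<\theta$. Thus (5.5) holds with $c=w=g_0'$.

(2) In view of (1), we may assume that $d(0)=0$. Translating $A$ and $C$ by the same vector, we may also assume (5.1).

Take $y_j$ and $p_j\to p$ from Lemma 5.5. Since $0<d(y_j)\to0$, Lemma 4.6 shows that, for large $j$, we have $p_j\le\mu$ and there are contacts $(\tilde a_j,\tilde g_j,\tilde z_j)$ with
$$y_j=\tilde a_j+\tilde g_j+d(y_j)\tilde z_j,\qquad\langle p_j,\tilde z_j\rangle=1 .$$
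By Lemma 5.1, these contacts are bounded and $\tilde a_j+\tilde g_j\to0$. We may assume that $(\tilde g_j,\tilde z_j)$ converges weakly to a matched pair $(\tilde g,\tilde z)$.

As $p_j\to p$ in norm, $\langle p,\tilde z\rangle=1$. Together with $p\le\mu$, this gives $\tilde z\in\partial M$. By the Kadec–Klee property and Lemma 4.5, $\tilde z_j\to\tilde z$ and $\tilde g_j\to\tilde g$ in norm. Put
$$c=r\tilde z-\tilde g,\qquad w=\tilde z-\tilde g=\lim_{j\to\infty}(\tilde a_j+\tilde z_j).$$
Then $c\in G'$ and $\mu(w-c)=\theta$. By (3.1) and continuity, $\varrho_M(w,A)\ge1$. This proves (5.5). □

## 6. Proof of Theorems 3.2, 2.3, and 2.4

**Proof of Theorem 3.2.** (1) After a translation, $0\in C$. Put $G=-C$ and $G'=\{x:x+G\subset M\}$. The set $G'$ is bounded, closed, and convex, and $G+G'=M$.

Suppose first that $G'$ is compact. For $t\in(0,1)$, apply Theorem 3.1(1) with $r=t$ to the set $tC\subset C$. We obtain $c_t$ with $tC\subset c_t-tM$ and $\varrho_M(c_t,A)\ge t$. The points $c_t/t$ lie in $G'$, so they have a cluster point $w\in G'$ as $t\to1$. Then $C\subset w-M$ and $\varrho_M(w,A)\ge1$.

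If $G'$ is not compact, then for some $\varepsilon>0$ it contains an $\varepsilon$-separated sequence $\{g_n'\}$ converging weakly to a point $g'$. For each $u\in G$, the sequence $\{u+g_n'\}$ lies in $M$ and is $\varepsilon$-separated. Hence $G\subset\lambda M-g'$ for some $\lambda\in(0,1)$. The sets
$$G_t=(1-t)G+t(\lambda M-g'),\qquad t\in(0,1),$$
are convex and weakly compact, contain $G$, and satisfy
$$G_t+(1-t)G'+tg'=(1-t+t\lambda)M.$$
By Lemma 4.3, $\varrho_M(-G_t,A)>0$ for small $t$. It remains to apply Theorem 3.1(1) to $-G_t$ with $r=1-t+t\lambda<1$.

(2) After a translation, $0\in A\cap C$. Apply Theorem 3.1(2) with $r=1/2$ to the set $\frac12C\subset C$. We obtain $c$ with $\frac12C\subset c-\frac12M$ and $\varrho_M(c,A)\ge\frac12$. Since $0\in A\cap C$,
$$\tfrac12\le\varrho_M(c,A)\le\mu(c)\le\tfrac12 .$$
Thus $w=2c$ belongs to $N_M^1(0,A)$, and (3.1) gives $\varrho_M(w,A)\ge1$. Also $C\subset w-M$. □

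**Proof of Theorem 2.3.** The implication (1)⇒(2) is contained in Theorem 2.2.

The converse is the usual support function argument for summands (cf. [20, Sec. 3.2]). Put $s(p,X)=\sup_{x\in X}\langle p,x\rangle$ and $C_1=\{x:x+C\subset\mathfrak B_R\}$. For $\|p\|=1$ and $\varepsilon>0$, the half-space
$$A=\{x:\langle p,x\rangle\ge s(p,C)+\varepsilon\}$$
satisfies (1.1), and $\varrho(C,A)=\varepsilon$. The point $w$ given by (2) satisfies $-w\in C_1$ and $\langle p,w\rangle+R\le s(p,C)+\varepsilon$. Hence $s(p,C+C_1)\ge R$ for every unit functional $p$. The set $C+C_1\subset\mathfrak B_R$ is convex and weakly compact, so it equals $\mathfrak B_R$. □

**Proof of Theorem 2.4.** By Troyanski's theorem [21], a reflexive space has an equivalent locally uniformly convex norm. Such a norm has the Kadec–Klee property, and Theorem 2.1 applies.

Now let $E$ be nonreflexive, with any equivalent norm. By James's theorem [14], some $p\in E^*$ with $\|p\|=1$ does not attain its norm. Put
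$$A=\{x:|\langle p,x\rangle|\ge R/2\},\qquad C=\{0\}.$$
If $a\in A$, $\|z\|=1$, and $\varrho(a+tz,A)=t>0$, then
$$t=R/2-|\langle p,a+tz\rangle|\le t|\langle p,z\rangle|<t,$$
which is impossible. So the premise of (1.1) never holds, and $A$ is weakly convex with radius $R$. The set $C$ is a summand of every ball, and $\varrho(C,A)=R/2$. However, $p$ maps each open ball of radius $R$ onto an interval of length $2R$, so every such ball meets $A$. Thus (2.1) fails. □
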